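\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Sc}{\widehat{\Sigma}_{w,\mathbf{c}}}
\newcommand{\Ropt}{R_{\mathrm{opt}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Error Bound for\\ Compressed Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discriminant analysis on large samples can be accelerated by replacing each class with a
smaller number of sparse random combinations of its observations. Lapanowski and Gaynanova
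bounded the excess misclassification error of the resulting classifier, Compressed LDA,
through a chain of ten auxiliary results. Here we give a self-contained proof that consists of
two short lemmas and an estimate of one angle. The constants are explicit, and the dependence
on the sparsity level $s$ improves from $\{s\log(1+s^{-1})\}^{-1}$ to $s^{-1/2}$. The argument
also identifies a condition that the original statement omits: for the constant to be
absolute, the number of compressed samples must grow with the separation of the classes.
A separate lower bound shows that the original inequality is false without such a condition.
\end{abstract}

\section{Introduction}

Linear Discriminant Analysis (LDA) separates two classes by a hyperplane computed from the
class means and the within-class covariance matrix \citep{mardia79}. With $n$ samples and $p$
features, the covariance matrix accounts for most of the computation when $n$ is large.

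Compressed LDA \citep{lg2020} lowers this cost by estimating the covariance matrix from
$m\ll n$ random signed sums of the centered samples. Each sample enters each sum for its class
with probability $s$. Let $R_\bc$ be the error rate of this classifier, $\Ropt$ the Bayes error
rate, and $\Delta$ half of the Mahalanobis distance between the class means. For balanced
Gaussian classes, Theorem~1 of \citet{lg2020} asserts that with probability at least $1-\eta$,
\begin{equation}\label{eq:LG}
|R_\bc-\Ropt|\le C\,\phi(\Delta)(1+\Delta)\,K_s^2\sqrt{\frac{\log(\eta^{-1})+p}{m}},
\qquad K_s^2=\frac{1}{s\log(1+s^{-1})},
\end{equation}
where $\phi$ is the standard normal density and $C$ is an absolute constant.

The original proof of~\eqref{eq:LG} rests on five further theorems and five lemmas. It also
absorbs into $C$ a Taylor remainder that depends on $\Delta$, and thus tacitly takes $m$ to be
large relative to $\Delta$. This paper contributes the following:
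\begin{itemize}
\item We prove an error bound that holds for all values of the parameters
(Theorem~\ref{thm:main}). The only probabilistic tools are Markov's inequality, the union
bound, and the moments and tail of the normal distribution.
\item We deduce~\eqref{eq:LG} with a numerical constant once $m$ passes an explicit threshold,
and for every $m$ when $\Delta$ is bounded (Corollary~\ref{cor:LG}).
\item We show that~\eqref{eq:LG} cannot hold with one constant for all $m$ and $\Delta$, and
that our threshold has the right order in $\Delta$ and $p$ (Theorem~\ref{thm:lower}). This
result is not used in the proof of the upper bound.
\end{itemize}

\subsection{Related Works}

The only earlier proof of~\eqref{eq:LG} known to us is that of \citet{lg2020}. They split the
compressed covariance matrix into four terms. For the leading term they condition on the
compression matrices and apply the Hanson--Wright inequality, which in turn calls for operator
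norm and trace bounds for those matrices. They then invert the covariance estimate by a Neumann
series, control the numerator and denominator in the error formula separately, and recombine
them by a Taylor expansion. We condition on the data instead, and work with the direction of
the discriminant vector. None of the steps just listed is then needed. We share with their
proof the standard formula for the error rate and the use of a net on the sphere, for which see
\citet[Chapter~4]{vershynin2018}.

Our concentration lemma adapts the comparison with Gaussian moments that
\citet{achlioptas2003} used for the Johnson--Lindenstrauss lemma; see also
\citet{matousek2008}. The factor $s^{-1/2}$ in the distortion of a sparse sign matrix is known.
It follows from \citet[Corollary~1.2]{jeong2020}, as shown by \citet[Corollary~2.1]{plan2025}.
Those results cover arbitrary sets and rely on the majorizing measure theorem. We need only one
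vector at a time, and prove that case directly.

Measuring a linear rule by an angle is also an established idea. \citet{bickel2004} use the
Kantorovich inequality to bound the loss from a misspecified covariance matrix, and
\citet[Theorem~5.1]{girard2009} relates the excess error to the angle between the estimated
and optimal directions. For LDA without compression, \citet{bian2012} quantify asymptotically
the separation lost by estimating the covariance matrix. Our lower bound is a finite-sample
instance of the same effect.

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_\op$ for the operator norm, and
$\Phi$ for the standard normal distribution function. The $2r$-th moment of $N(0,1)$ is
$(2r-1)!!=1\cdot3\cdots(2r-1)$. Throughout, $s,\eta\in(0,1)$.

\section{Compressed Linear Discriminant Analysis}

\subsection{Review of LDA}

We work in the setting of Theorem~1 of \citet{lg2020}.

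\begin{assumption}\label{as:normal}
The training samples $\bx_i^g\sim N(\mu_g,\Sigma_w)$, $i=1,\dots,n_g$, $g=1,2$, are
independent, and $\Sigma_w\in\R^{p\times p}$ is positive definite. The two classes have equal
prior probabilities.
\end{assumption}

Put $\delta=(\mu_1-\mu_2)/2$ and $\Delta=(\delta^\top\Sigma_w^{-1}\delta)^{1/2}$. The smallest
error rate of any classifier is $\Ropt=\Phi(-\Delta)$ \citep[Chapter~11]{mardia79}. Let $\Xb_g$
be the sample mean of class $g$, and put
$$
d=(\Xb_1-\Xb_2)/2,\qquad \Xb=(\Xb_1+\Xb_2)/2 .
$$
Given classes of equal size and an estimate $\widehat\Sigma$ of $\Sigma_w$, LDA assigns $\bx$
to class~1 exactly when $d^\top\widehat\Sigma^{-1}(\bx-\Xb)\ge0$.

\subsection{Compressed LDA}

Class $g$ is reduced from $n_g$ samples to $m_g$ samples.

\begin{assumption}\label{as:equal}
$n_1=n_2=n/2$ and $m_1=m_2=m/2$, where $m\le n$.
\end{assumption}

\begin{definition}
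A \emph{sparse Rademacher} variable equals $1$ or $-1$ with probability $s/2$ each, and equals
$0$ otherwise.
\end{definition}

\begin{definition}
Let the entries of $Q^g\in\R^{m_g\times n_g}$, $g=1,2$, be sparse Rademacher variables,
independent of each other and of the data. The compressed samples and their covariance
matrices are
$$
\bx_{j,\bc}^g=\Xb_g+\frac{1}{\sqrt{n_gs}}\sum_{i=1}^{n_g}Q^g_{j,i}(\bx_i^g-\Xb_g),
\qquad
S_g=\frac1{m_g}\sum_{j=1}^{m_g}(\bx_{j,\bc}^g-\Xb_g)(\bx_{j,\bc}^g-\Xb_g)^\top .
$$
\emph{Compressed LDA} is the LDA rule with the estimate $\Sc=(S_1+S_2)/2$.
\end{definition}

If $\Sc$ is singular, any rule may be used instead; our results do not depend on the choice.
Otherwise let $\beta_\bc=\Sc^{-1}d$, which is nonzero almost surely. Given the training data
and $Q^1,Q^2$, the score $\beta_\bc^\top(\bx-\Xb)$ of a new sample is normal within each class.
Since $\Xb=\Xb_1-d=\Xb_2+d$, the error rate is
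\begin{equation}\label{eq:Rc}
R_\bc=\frac12\sum_{g=1}^2\Phi\bigg(
\frac{\beta_\bc^\top\{(-1)^g(\mu_g-\Xb_g)-d\}}{(\beta_\bc^\top\Sigma_w\beta_\bc)^{1/2}}\bigg).
\end{equation}

\section{Error bound of Compressed LDA}

Our bounds are expressed through the single quantity
\begin{equation}\label{eq:eps}
\eps=80\sqrt{\frac{\log(\eta^{-1})+p}{ms}} .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:normal} and~\ref{as:equal}, with probability at least $1-\eta$,
$$
0\le R_\bc-\Ropt\le 10\,\phi(\Delta)\,\eps\,\exp\big(2\Delta^2\min\{\eps^2,1\}\big).
$$
\end{theorem}

\begin{corollary}\label{cor:LG}
Under the same assumptions, let $L\ge0$ satisfy
$2\Delta^2\min\{\eps^2,1\}\le L+\log(1+\Delta)$. Then~\eqref{eq:LG} holds with probability at
least $1-\eta$ and $C=800e^L$. In particular, it holds
\begin{itemize}
\item[(i)] with the absolute constant $C=800e$ whenever
\begin{equation}\label{eq:range}
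m\ge\frac{12800\,\{\log(\eta^{-1})+p\}}{s}\cdot\frac{\Delta^2}{1+\log(1+\Delta)};
\end{equation}
\item[(ii)] for all $m$, $p$, $s$ and $\eta$, with $C=800e^{2D^2}$, whenever $\Delta\le D$.
\end{itemize}
\end{corollary}

Part~(i) covers the regime of the original Taylor expansion, in which $\Delta$ is fixed and the
right side of~\eqref{eq:LG} tends to zero. It also allows $\Delta$ to grow or to vanish with
$m$. When $\Delta\eps$ is bounded, Theorem~\ref{thm:main} is stronger than~\eqref{eq:LG}: the
factor $1+\Delta$ is absent, and $K_s^2$ is replaced by the smaller $s^{-1/2}$.

The proof, given in Appendix~\ref{app:proofs}, rests on two observations. First, the compressed
samples are independent once the data are fixed. Their variance in a given direction is
therefore the ordinary sample variance times an average of independent squares, and one scalar
inequality controls both factors. Second, \eqref{eq:Rc} depends on $\beta_\bc$ only through its
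direction. When $\Sigma_w=I_p$, the matrix $\Sc$ is close to the identity and maps $\beta_\bc$
to $d$, so these two vectors are nearly parallel. No estimate of $\Sc^{-1}$ is required.

\section{Range of validity}

A restriction such as~\eqref{eq:range} is needed in any proof of~\eqref{eq:LG}, because the
exponential factor in Theorem~\ref{thm:main} is present in the error rate itself.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:normal} and~\ref{as:equal}, let $p\ge2$ and $\eps<1$. With
probability at least $(1-\eta)/48$, the matrix $\Sc$ is invertible and
$$
R_\bc\ge\frac{\phi(\Delta)}{2(1+\Delta)}\exp\bigg(\frac{\Delta^2p}{18m}\bigg).
$$
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In the setting of Theorem~\ref{thm:lower}, let
$\eta\le1/50$ and suppose that~\eqref{eq:LG} holds with probability at least $1-\eta$. As
$(1-\eta)/48>\eta$, the upper and lower bounds hold together at some outcome. Using
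$\Ropt\le2\phi(\Delta)$ and $\log(\eta^{-1})+p\le m$, we obtain
\begin{equation}\label{eq:necessary}
m\ge\frac{p}{18}\cdot\frac{\Delta^2}{\log(4+2CK_s^2)+2\log(1+\Delta)} .
\end{equation}
For any $C$, this fails when $\Delta\to\infty$ with the other parameters fixed.
Hence~\eqref{eq:LG} is false if read as uniform over all $m$ and $\Delta$. Assumption~4 of
\citet{lg2020}, that $\log(\eta^{-1})\le\min\{m,\sqrt n\}$, does not involve $\Delta$ and does
not change this conclusion. Moreover, for fixed $s$, $\eta$ and $C$, the sufficient
condition~\eqref{eq:range} and the necessary condition~\eqref{eq:necessary} agree up to a
constant factor.

\section{Discussion}

The error bound for Compressed LDA follows from a scalar tail bound, a net, and an angle. The
same bound holds for the Projected LDA of \citet{lg2020}, which is the same classifier under
Assumption~\ref{as:equal}. We have not tried to optimize the numerical constants.

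Two questions are left open here. First, our tail bound treats the data vector as arbitrary,
whereas Gaussian data are spread over many coordinates. It may be possible to use this to
weaken the dependence on $s$ further. Second, with unequal class sizes the rule also depends on
the length of $\beta_\bc$, so the angle alone would no longer suffice.

\appendix

\section{Proofs of Theoretical Results}\label{app:proofs}

The results depend on each other as follows:
$$
\text{Lemma~\ref{lem:tail} (tail bound)}\ \longrightarrow\
\text{Lemma~\ref{lem:cov} (covariance and means)}\ \longrightarrow\
\text{Theorem~\ref{thm:main}}\ \longrightarrow\ \text{Corollary~\ref{cor:LG}}.
$$
The map $\bx\mapsto\Sigma_w^{-1/2}\bx$ commutes with compression and changes
neither~\eqref{eq:Rc} nor $\Delta$. In both appendices we therefore take $\Sigma_w=I_p$, so
that $\Delta=\|\delta\|_2$. Write $S=\Sc$, $e_g=\Xb_g-\mu_g$ and
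$u=\beta_\bc/\|\beta_\bc\|_2$. Then
\begin{equation}\label{eq:white}
d=\delta+\tfrac12(e_1-e_2),\qquad
R_\bc=\tfrac12\Phi(-u^\top d+u^\top e_1)+\tfrac12\Phi(-u^\top d-u^\top e_2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Optimality of the Bayes rule gives $R_\bc\ge\Ropt$. If $\eps\ge1$, the claimed upper bound is
at least $10\phi(0)>1$, and there is nothing to prove. Let $\eps<1$. By Lemma~\ref{lem:cov},
with probability at least $1-\eta$,
$$
\|S-I_p\|_\op\le\eps,\qquad\|e_1\|_2\le\eps,\qquad\|e_2\|_2\le\eps .
$$
On this event $S$ is positive definite, so $d^\top S^{-1}d>0$ and the angle $\theta$ between
$u$ and $d$ is acute. The point $Su$ lies on the line spanned by $d$ and is within $\eps$ of
the unit vector $u$. Hence $\sin\theta\le\eps$ and $\cos\theta\ge1-\eps^2$. Since
$\|d\|_2\ge\Delta-\eps$,
$$
u^\top d=\|d\|_2\cos\theta\ge(\Delta-\eps)(1-\eps^2)\ge\Delta-\eps-\Delta\eps^2 .
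$$
Put $x=\Delta\eps$ and $h=\eps(2+x)$. By~\eqref{eq:white}, $R_\bc\le\Phi(-\Delta+h)$. As
$\phi(\Delta-y)\le\phi(\Delta)e^{\Delta y}$,
$$
R_\bc-\Ropt\le\int_0^h\phi(\Delta-y)\,dy\le\phi(\Delta)\,h\,e^{\Delta h}
=\phi(\Delta)\,\eps\,(2+x)e^{2x+x^2}\le10\,\phi(\Delta)\,\eps\,e^{2x^2}.
$$
The last step uses $2+x\le2e^{x/2}$, $5x/2\le x^2+25/16$ and $2e^{25/16}<10$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LG}]
By hypothesis, the exponential factor in Theorem~\ref{thm:main} is at most $e^L(1+\Delta)$.
Comparing derivatives shows that $\log(1+y)\le\sqrt y$ for $y\ge0$, and $y=s^{-1}$ gives
$s^{-1/2}\le K_s^2$. Substituting~\eqref{eq:eps} yields~\eqref{eq:LG} with $C=800e^L$. Take
$L=1$ for~(i) and $L=2D^2$ for~(ii).
\end{proof}

\begin{lemma}[Covariance and Means]\label{lem:cov}
If $\eps<1$, then with probability at least $1-\eta$ each of $\|S-I_p\|_\op$, $\|e_1\|_2$ and
$\|e_2\|_2$ is at most $\eps$.
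\end{lemma}

\begin{proof}
Let $t=\eps/6$. Fix a class $g$ and a unit vector $v\in\R^p$. The variables
$z_i=v^\top(\bx_i^g-\mu_g)$ are independent $N(0,1)$, with average $\bar z=v^\top e_g$. Let
$a\in\R^{n_g}$ have coordinates $a_i=(z_i-\bar z)/\sqrt{n_g}$. It is nonzero almost surely,
because $\eps<1$ forces $n_g\ge2$. By the definition of $S_g$,
$$
v^\top S_gv=\|a\|_2^2\,T=(U-\bar z^2)\,T,\qquad
U=\frac1{n_g}\sum_{i=1}^{n_g}z_i^2,\qquad
T=\frac1{m_g}\sum_{j=1}^{m_g}\bigg(\frac1{\sqrt s}\sum_{i=1}^{n_g}
\frac{a_i}{\|a\|_2}Q^g_{j,i}\bigg)^2 .
$$
Each of the three inequalities
\begin{equation}\label{eq:three}
|T-1|\le t,\qquad|U-1|\le t,\qquad|\bar z|\le t
\end{equation}
fails with probability at most $2\exp(-mst^2/32)$. Indeed, $n_g\ge m_g=m/2$, and we apply
Lemma~\ref{lem:tail} conditionally on the data to $T$, its normal case to $U$, and the normal
tail bound $2\exp(-n_gt^2/2)$ to $\bar z$. When~\eqref{eq:three} holds, $v^\top S_gv$ lies
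between $(1-2t)(1-t)$ and $(1+t)^2$, so
\begin{equation}\label{eq:direction}
|v^\top(S_g-I_p)v|\le3t,\qquad|v^\top e_g|\le t .
\end{equation}

Let $\mathcal N$ be a maximal set of unit vectors at mutual distances greater than $1/4$. The
balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so
$|\mathcal N|\le9^p$. By~\eqref{eq:eps}, $mst^2/32\ge5\{\log(\eta^{-1})+p\}$.
Thus~\eqref{eq:direction} holds for both classes and all $v\in\mathcal N$, except with
probability at most
$$
2\cdot9^p\cdot3\cdot2e^{-5p}\eta^5\le108\,e^{-5}\eta\le\eta .
$$
By maximality, every unit vector $v'$ is within $1/4$ of some $v\in\mathcal N$. For symmetric
$B$ we have $|v'^\top Bv'-v^\top Bv|=|(v'-v)^\top B(v'+v)|\le\|B\|_\op/2$. Taking suprema over
$v'$ gives
$$
\|S_g-I_p\|_\op\le3t+\tfrac12\|S_g-I_p\|_\op,\qquad\|e_g\|_2\le t+\tfrac14\|e_g\|_2 .
$$
Both norms are therefore at most $6t=\eps$, and $S$ is the average of $S_1$ and $S_2$.
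\end{proof}

\begin{lemma}[Tail Bound]\label{lem:tail}
Let $Y$ be either standard normal or of the form $s^{-1/2}\sum_ia_iq_i$, where $a$ is a fixed
unit vector and the $q_i$ are independent sparse Rademacher variables. For independent copies
$Y_1,\dots,Y_k$ of $Y$ and $0<t\le1$,
$$
\Prob\bigg(\bigg|\frac1k\sum_{j=1}^kY_j^2-1\bigg|>t\bigg)\le2\exp(-kst^2/16).
$$
\end{lemma}

\begin{proof}
Let $\gamma_i$ be independent $N(0,1)$. For $r\ge1$, expand $(\sum_ia_iq_i)^{2r}$ and
$(\sum_ia_i\gamma_i)^{2r}$ into monomials. Those containing an odd power have mean zero. Every
other monomial has a nonnegative coefficient, and its mean is at most $s$ for the $q_i$ and at
least $1$ for the $\gamma_i$. Hence $\E(\sum_ia_iq_i)^{2r}\le s\,(2r-1)!!$. For both kinds of
$Y$, therefore,
$$
\E Y^2=1,\qquad\E Y^{2r}\le s^{1-r}(2r-1)!!\le r!\,(2/s)^{r-1}.
$$
For $|\lambda|\le s/4$, summing the exponential series gives
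$$
\E e^{\lambda Y^2}\le1+\lambda+\sum_{r\ge2}|\lambda|^r(2/s)^{r-1}
\le1+\lambda+4\lambda^2/s\le\exp(\lambda+4\lambda^2/s).
$$
Markov's inequality for $\exp\{\lambda\sum_j(Y_j^2-1)\}$ with $\lambda=\pm st/8$ bounds each
tail by $\exp\{k(4\lambda^2/s-|\lambda|t)\}=\exp(-kst^2/16)$.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The two arguments of $\Phi$ in~\eqref{eq:white} have average $-u^\top\delta$, so
$R_\bc\ge\Phi(-u^\top\delta)/2$. This bound involves only $S$ and $d$.

We can write $S=Z^\top MZ$, where $Z\in\R^{n\times p}$ has rows $(\bx_i^g-\mu_g)^\top$, and $M$
is a positive semidefinite matrix of rank at most $m$ determined by $Q^1,Q^2$. By
Lemma~\ref{lem:cov}, $M$ has rank at least $p$ with probability at least $1-\eta$. Fix such
$Q^1,Q^2$. Then $S$ is almost surely invertible, and its law is invariant under orthogonal
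changes of coordinates. It is also independent of $d$, because normal sample means are
independent of the residuals. We may thus fix $d$, take the first coordinate axis in its
direction, and still represent $S$ as $Z^\top MZ$ with independent $N(0,1)$ entries in $Z$.

Let $z$ be the first column of $Z$, let $W$ consist of the other columns, and put
$A=W^\top MW$. The first coordinate of $u$ is positive, and the last $p-1$ coordinates of $Su$
vanish. Therefore
$$
u=\frac{(1,b^\top)^\top}{(1+\|b\|_2^2)^{1/2}},\qquad b=-A^{-1}W^\top Mz .
$$
Given $W$, the vector $b$ is $N(0,\Gamma)$ with $\Gamma=A^{-1}W^\top M^2WA^{-1}$. So $b$ has
the law of $\Gamma^{1/2}\xi$, where $\xi\sim N(0,I_{p-1})$ is independent of $W$. With $\Pi$
the orthogonal projection onto the range of $M$,
$$
\|\xi\|_2^2=(\Pi W\xi)^\top(MWA^{-1}\xi)\le\|\Pi W\xi\|_2\,\|\Gamma^{1/2}\xi\|_2 .
$$
The Paley--Zygmund inequality states that $\Prob(V\ge\E V/2)\ge(\E V)^2/(4\E V^2)$ for $V\ge0$.
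It gives $\|\xi\|_2^2\ge(p-1)/2\ge p/4$ with probability at least $(p-1)/(4p+4)\ge1/12$. Given
$\xi$, the mean of $\|\Pi W\xi\|_2^2$ is at most $m\|\xi\|_2^2$, so
$\|\Pi W\xi\|_2^2\le2m\|\xi\|_2^2$ with conditional probability at least $1/2$. Consequently
$\|b\|_2^2\ge p/(8m)$ with probability at least $1/24$.

Since $b$ and $-b$ have the same law, with probability at least $1/48$ we have both this bound
and $(0,b^\top)\delta\le0$. In that case
$$
u^\top\delta\le y:=\Delta\Big(1+\frac p{8m}\Big)^{-1/2},\qquad
\Delta^2-y^2=\frac{\Delta^2p}{8m+p}\ge\frac{\Delta^2p}{9m},
$$
where $p\le m$ follows from $\eps<1$. For $x\ge0$, the derivative of $-\phi(x)/(1+x)$ is
$\phi(x)(1+x+x^2)/(1+x)^2\le\phi(x)$. Integrating over $[y,\infty)$ gives
$\Phi(-y)\ge\phi(y)/(1+y)$, and hence
\[
R_\bc\ge\frac{\Phi(-y)}2\ge\frac{\phi(y)}{2(1+\Delta)}
\ge\frac{\phi(\Delta)}{2(1+\Delta)}\exp\bigg(\frac{\Delta^2p}{18m}\bigg).\qedhere
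\]
\end{proof}

\end{document}
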